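\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dG}{d_{\G}}

\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{whiteproof}
{\par\noindent\qquad\textit{Proof:} }{\hfill$\square$\par}

\title{\LARGE \bf Policy wrapper guarantees, one decision at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CALF-Wrapper of Bolychev et al.\ lets a critic choose between a learned base policy and a fallback policy. Their main theorem says that the wrapper reaches the goal with the probability guaranteed for the fallback. We prove it under the original hypotheses by summing a single inequality, which compares two policies that differ in one decision. The proof needs no count of base actions, Borel--Cantelli lemma, last switching time or coupled trajectory. A few more lines raise the probability to one. We also show that the second, uniform theorem of that paper is false as stated, and prove a corrected form by the same comparison.
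\end{abstract}

\section{INTRODUCTION}

Policies trained by reinforcement learning (RL) often earn high rewards but seldom come with a proof that they reach a target. A classical remedy is to keep a trusted controller in reserve~\cite{simplex}. Building on Critic as Lyapunov Function (CALF)~\cite{calf}, Bolychev et al.~\cite{wrapper} proposed the \emph{CALF-Wrapper}. It runs a learned \emph{base policy} when the critic sets a new record or an increasingly unlikely coin toss succeeds, and a \emph{fallback policy} otherwise. Their main result~\cite[Thm.~1]{wrapper} is that the fallback's goal-reaching guarantee passes to the wrapper.

Earlier arguments show that the base policy is eventually abandoned and then study the trajectory that follows. \textit{The idea here} is to switch the base policy off at a fixed deadline. Postponing the deadline by one step changes at most one decision, and the expected growth of the critic's record, together with the bias of the coin, bounds the chance that it does.

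\subsection{Key Contributions}
\begin{itemize}[leftmargin=1.5em]
\item A short proof of \cite[Thm.~1]{wrapper} at full strength (Theorem~\ref{thm:main}), with an improvement to almost sure convergence (Corollary~\ref{cor:as}).
\item Counterexamples to \cite[Thm.~2]{wrapper}. Its two reaching-time claims cannot hold together, and its formula for the overshoot fails when $\eps>0$ (Sections~\ref{sec:env} and~\ref{sec:res}).
\item A corrected uniform theorem under unchanged hypotheses (Theorem~\ref{thm:unif}). The overshoot claim holds with a larger constant, and a random time with the claimed distribution bounds the total time spent away from the goal.
\end{itemize}

\subsection{Related Work on Inherited Guarantees}

\textit{Last-switch arguments.} The proof in~\cite{wrapper} counts critic improvements, handles the coin tosses by Borel--Cantelli, and applies the fallback's guarantee after the last base action. That time depends on the future, so the Markov property does not apply to it directly. The shortest complete argument we know is \cite[Thm.~1]{envelope}, written for a closely related algorithm. It keeps both counts, couples the trajectory to a fallback continuation from each fixed time, and passes to the limit along the events on which the fallback acts from that time on. That proof is already short, so our saving on the main theorem is moderate: one telescoping sum and the monotone class theorem replace these steps.

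\textit{Uniform bounds.} The journal version~\cite{journal} of~\cite{wrapper} replaces the uniform hypothesis by $L^1$ or almost sure decay, and allows the base policy to be vetoed near the goal. In \cite[Thm.~2]{envelope}, bounds of this kind are proved using restart times, coupled blocks and the pigeonhole principle. Proposition~\ref{prop:alarm} replaces all three. The veto and the form of our constants $\tau$ and $M$ come from these works. We know of no earlier counterexample to the original statement.

\textit{Hybrid arguments.} Telescoping over policies that change controller at a fixed time is a standard device. It underlies the performance difference lemma~\cite{kakade} and appears explicitly in imitation learning~\cite{ross}. We apply it to infinite-horizon events.

\section{PROBLEM STATEMENT}

We keep the setting of~\cite{wrapper} and omit the reward, which plays no part in the guarantees. All maps are measurable.

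\subsection{Markov Decision Process}

States lie in a finite-dimensional Banach space $\mathbb S$ and actions in a compact space $\mathbb A$. Action $a$ in state $s$ produces a next state with density $p(\bullet\mid s,a)$. Its norm is almost surely at most $\bar p(s,a)$, where $\bar p$ is finite and upper semicontinuous. Only the uniform results use $\bar p$.

\subsection{Policies and the Wrapper}

We are given stationary policies $\pi_b$ (base) and $\pi_f$ (fallback), a critic $\hat v:\mathbb S\to\mathbb R$, a margin $\nu>0$, and acceptance probabilities $\rho_t(s)\le\bar\rho_t$ with $\sum_t\bar\rho_t<\infty$. We may take $\bar\rho_t\le1$.

\begin{dfn}[CALF-Wrapper]
Start from $S_0=s_0$ with the record $v_0^\dagger=\hat v(s_0)$. At time $t$, draw $U_t$ uniformly from $[0,1]$, independently of the past, and test the event
\[
B_t:=\{\hat v(S_t)\ge v_t^\dagger+\nu\}\cup\{U_t<\rho_t(S_t)\}.
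\]
Act by $\pi_b$ on $B_t$ and by $\pi_f$ otherwise. Put $v_{t+1}^\dagger=\hat v(S_t)$ if $\hat v(S_t)\ge v_t^\dagger+\nu$, and $v_{t+1}^\dagger=v_t^\dagger$ if not.
\end{dfn}

Let $\PP$ be the law of $(S_t,U_t)_{t\ge0}$ on sequence space, with expectation $\EE$, and let $\F_n:=\sigma(S_t,U_t:t\le n)$. The records and tests are functions of these coordinates, and $B_n\in\F_n$. Write $\QQ_s$ for the law of the states under $\pi_f$ alone, started at $s$.

\subsection{Goal Set and Goal Reaching Property}

The goal $\G$ is a compact neighborhood of the origin. Let $\dG(s)$ be the distance from $s$ to $\G$, so that $\dG(s)\le\|s\|$, and put $D_t:=\dG(S_t)$. Fix $\eps\in[0,1)$.

\begin{dfn}\label{dfn:goal}
A policy has the \emph{$\eps$-improbable goal reaching property} if, from every initial state, the failure event $\Phi:=\{D_t\not\to0\}$ has probability at most $\eps$.
\end{dfn}

\begin{dfn}\label{dfn:unif}
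The fallback has the \emph{uniform} version of this property, with certificate $\beta\in\mathcal{KL}$, if for every $s$
\[
\QQ_s[D_t\le\beta(\dG(s),t)\text{ for all }t\ge0]\ge1-\eps .
\]
\end{dfn}

We use only that $\beta(r,t)$ increases with $r$ and decreases to zero as $t\to\infty$.

\section{PROPOSED APPROACH}

\subsection{The Deadline Mechanism}

Let $\PP_n$ be the law of $(S_t,U_t)_{t\ge0}$ when the test is obeyed at times $t<n$ and $\pi_f$ acts at all times $t\ge n$, whatever the test says. Three facts follow from this definition.
\begin{enumerate}[label=(F\arabic*), leftmargin=2.7em]
\item $\PP_n=\PP$ on $\F_n$.
\item Under $\PP_n$, given $\F_n$, the path $(S_{n+t})_{t\ge0}$ has law $\QQ_{S_n}$.
\item $\PP_{n+1}=\PP_n$ on events disjoint from $B_n$. Indeed, the two laws agree on $\F_n$, and off $B_n$ both continue with $\pi_f$ forever.
\end{enumerate}

We also use the monotone class theorem~\cite[Thm.~3.4]{billingsley}: a class of sets that contains an algebra and is closed under increasing and decreasing sequential limits contains the generated $\sigma$-algebra. Our algebra is $\bigcup_m\F_m$.

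\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Let $\bar v:=\sup\hat v<\infty$. If $\pi_f$ has the $\eps$-improbable goal reaching property, then so does the wrapper.
\end{theorem}

\begin{proof}
Fix $s_0$. The record never falls, and a successful critic test raises it by at least $\nu$, so
\begin{equation}\label{eq:pay}
\one_{B_n}\le(v_{n+1}^\dagger-v_n^\dagger)/\nu+\one\{U_n<\bar\rho_n\}.
\end{equation}
Since $\hat v(s_0)\le v_n^\dagger\le\bar v$, the numbers $c_n:=\EE[v_n^\dagger]/\nu+\sum_{t<n}\bar\rho_t$ increase to a finite limit $c$. By (F3), (F1) and~\eqref{eq:pay}, every event $\Gamma$ satisfies
\[
\PP_{n+1}[\Gamma]-\PP_n[\Gamma]\le\PP[B_n]\le c_{n+1}-c_n .
\]
If $\Gamma\in\F_m$ with $m\ge n$, then $\PP[\Gamma]=\PP_m[\Gamma]$, and summing from $n$ to $m-1$ gives
\begin{equation}\label{eq:tv}
\PP[\Gamma]\le\PP_n[\Gamma]+c-c_n .
\end{equation}
This inequality survives monotone limits in $\Gamma$, so it holds for all events. By (F2), $\PP_n[\Phi]\le\eps$. Take $\Gamma=\Phi$ and let $n\to\infty$.
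\end{proof}

That is the whole proof of the main theorem. The remainder of the paper strengthens it and treats the uniform theorem. The first step is the usual reasoning behind L\'evy's zero--one law.

\begin{corollary}\label{cor:as}
Under the hypotheses of Theorem~\ref{thm:main}, $D_t\to0$ almost surely.
\end{corollary}

\begin{proof}
For $H\in\F_m$ and $n\ge m$, (F1) and (F2) give $\PP_n[\Phi\cap H]\le\eps\PP[H]$. Hence $\PP[\Phi\cap H]\le\eps\PP[H]$ by~\eqref{eq:tv}. Monotone limits extend this to all events $H$. With $H=\Phi$ it forces $\PP[\Phi]=0$, because $\eps<1$.
\end{proof}

For the uniform results, fix $0<d^*<d^\circ$, let $\dG(s_0)\le d^\circ$, and adopt the hypotheses of \cite[Thm.~2]{wrapper}:
\begin{enumerate}[label=(A\arabic*), start=0, leftmargin=2.7em]
\item $\rho_t(s)=0$ if $\hat v(s)<\hat v(s_0)$.
\item $\hat v$ is continuous and each set $\{\hat v\ge\hat v(s)\}$ is bounded.
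\item $\pi_f$ satisfies Definition~\ref{dfn:unif}.
\end{enumerate}
That theorem asserts that there are constants $\delta(d^\circ)$, $\tau(d^\circ)$, $\tau_f(d^\circ,d^*)$, given by explicit formulas, and an almost surely finite random time $T$ such that:
\begin{enumerate}[label=(C\arabic*), leftmargin=2.7em]
\item $\PP[D_t\le\delta\text{ for all }t\ge0]\ge1-\eps$.
\item $\PP[D_t\le d^*\text{ for all }t\ge T]\ge1-\eps$.
\item $\PP[T\le(\tau+t)\tau_f]=\prod_{j\ge t}(1-\bar\rho_j)$ for all integers $t\ge0$, and this tends to $1$ as $t\to\infty$.
\end{enumerate}
Section~\ref{sec:res} shows that (C2) and (C3) are in general incompatible, because a base action can expel the state from the goal arbitrarily late. The total length of such excursions can still be controlled:
\begin{enumerate}[leftmargin=2.7em]
\item[(C2$'$)] $\PP[\#\{t:D_t>d^*\}\le T]\ge1-\eps$.
\end{enumerate}
On this event the state first comes within $d^*$ of $\G$ no later than time $T$.

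\begin{theorem}\label{thm:unif}
Assume (A0)--(A2).
\begin{enumerate}[label=(\alph*), leftmargin=2em]
\item Claim (C2) by itself holds, even with probability one.
\item For any integer $k\ge1$, define $\tau,M,\delta,\tau_f,T$ by \eqref{eq:tau}--\eqref{eq:T}. Then (C3) holds, and the events in (C1) and (C2$'$) occur together with probability at least $1-M\eps^k$.
\end{enumerate}
In particular, the least $k$ with $M\eps^k\le\eps$ gives (C1), (C2$'$) and (C3), with constants independent of $s_0$ and with $\delta,\tau$ independent of $d^*$.
\end{theorem}

\begin{proof}
Let $v_{\min}$ be the minimum of $\hat v$ on the compact set $\{\dG\le d^\circ\}$. By (A1), $\mathbb V:=\{\hat v\ge v_{\min}\}$ is compact, and hence $\bar v<\infty$. Since (A2) implies Definition~\ref{dfn:goal} for $\pi_f$, Corollary~\ref{cor:as} gives (a), with $T$ the first time from which $D_t\le d^*$ holds forever.

For (b), let $\bar p(K)$ denote the supremum of $\bar p$ on $K\times\mathbb A$, which is finite for compact $K$. Define
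\begin{align}
\tau&:=1+\lfloor(\bar v-v_{\min})/\nu\rfloor,\quad
M:=\tau+\textstyle\sum_t\bar\rho_t,\label{eq:tau}\\
r_1&:=\max\{d^\circ,\bar p(\mathbb V)\},\\
r_{j+1}&:=\max\{r_j,\bar p(\{\dG\le\beta(r_j,0)\})\},\\
m_k&:=\min\{m\in\mathbb Z_{\ge1}:\beta(r_k,m)\le d^*\},\\
\delta&:=\beta(r_k,0),\quad \tau_f:=k\,m_k,\\
L&:=\inf\{t\ge0:U_j\ge\bar\rho_j\text{ for all }j\ge t\},\\
T&:=(\tau+L)\tau_f.\label{eq:T}
\end{align}
The variable $L$ is taken from~\cite{wrapper}. By independence,
\[
\textstyle\PP[L\le t]=\prod_{j\ge t}(1-\bar\rho_j)\ge1-\sum_{j\ge t}\bar\rho_j\to1,
\]
which proves (C3) and the finiteness of $T$.

Let $N_t:=\sum_{j<t}\one_{B_j}$. Summing~\eqref{eq:pay} and rounding down gives $1+N_t\le\tau+\sum_j\one\{U_j<\bar\rho_j\}$. Therefore
\begin{equation}\label{eq:count}
\textstyle 1+N_t\le\tau+L,\qquad 1+\sum_n\PP[B_n]\le M .
\end{equation}
By (A0) and the monotonicity of the record, $B_n$ implies $\hat v(S_n)\ge\hat v(s_0)$, so $S_n\in\mathbb V$. Thus
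\begin{equation}\label{eq:land}
D_0\le r_1,\qquad D_{n+1}\le r_1\ \text{ a.s.\ on }B_n .
\end{equation}

\begin{proposition}\label{prop:alarm}
Let $\zeta$ be an $(\F_t)$-stopping time. Suppose that $\PP_0[\zeta<\infty]\le q$ and, for all $n$,
\[
\PP_{n+1}[B_n\cap\{n<\zeta<\infty\}]\le q\,\PP[B_n].
\]
Then $\PP[\zeta<\infty]\le Mq$.
\end{proposition}
\begin{whiteproof}
The laws $\PP_n$ and $\PP_{n+1}$ give equal mass to $\{\zeta<\infty\}\setminus B_n$ by (F3), and to $B_n\cap\{\zeta\le n\}$ by (F1). Hence $\PP_{n+1}[\zeta<\infty]\le\PP_n[\zeta<\infty]+q\,\PP[B_n]$. Summing and using~\eqref{eq:count}, we get $\PP[\zeta\le n]=\PP_n[\zeta\le n]\le Mq$ for every $n$.
\end{whiteproof}

Call a path \emph{bad} if its distance to $\G$ ever exceeds $\delta$, or exceeds $d^*$ at more than $\tau_f$ times.

\begin{proposition}\label{prop:bad}
If $\dG(s)\le r_1$, then $\QQ_s[\text{bad}]\le\eps^k$.
\end{proposition}
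\begin{whiteproof}
Put $\sigma_1=0$. Attempt $j$ starts at time $\sigma_j$ and fails at the first time $t=\sigma_{j+1}\ge\sigma_j$, if any, with $D_t>\beta(r_j,t-\sigma_j)$. Suppose that it starts within $r_j$ of $\G$, as the first attempt does. By (A2) and the strong Markov property, it fails with conditional probability at most $\eps$. Since $\eps<1$, it cannot fail at its starting time. The state just before a failure is therefore within $\beta(r_j,0)$ of $\G$, so the next attempt almost surely starts within $r_{j+1}$.

By induction, the first $k$ attempts all fail with probability at most $\eps^k$. Otherwise at most $k$ intervals $[\sigma_j,\sigma_{j+1})$ cover all times, and $D_t\le\beta(r_k,t-\sigma_j)\le\delta$ on each. Each interval contains at most $m_k$ times with $D_t>d^*$, so the path is not bad.
\end{whiteproof}

\textit{End of the proof of Theorem~\ref{thm:unif}.} Let $\zeta$ be the first $t$ with
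\[
D_t>\delta\quad\text{or}\quad\#\{j\le t:D_j>d^*\}>(1+N_t)\tau_f .
\]
If $\zeta<\infty$, the whole path is bad. On $B_n\cap\{n<\zeta<\infty\}$, the path $(S_t)_{t>n}$ is bad, because the count was within its allowance at time $n$ and $B_n$ adds $\tau_f$ to that allowance. By (F2), \eqref{eq:land} and Proposition~\ref{prop:bad}, we may apply Proposition~\ref{prop:alarm} with $q=\eps^k$. So $\zeta=\infty$ with probability at least $1-M\eps^k$. By~\eqref{eq:count}, the events in (C1) and (C2$'$) both occur in that case.
\end{proof}

For $\eps=0$ we have $k=1$. Then $\delta$ is exactly the constant of~\cite{wrapper}, $\tau_f$ is no larger than the one given there, and $\tau$ is larger by at most one. In this case the veto used in~\cite{journal,envelope} restores (C2) alongside (C1) and (C3).

\begin{corollary}
Assume (A0)--(A2), and modify the wrapper by replacing each $B_t$ with $B_t\cap\{D_t>d^*\}$. Then Theorem~\ref{thm:unif} still holds, and for $k=1$
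\[
\PP[D_t\le d^*\text{ for all }t\ge T]\ge1-M\eps .
\]
\end{corollary}

\begin{proof}
The change preserves (F1)--(F3), \eqref{eq:pay} and~\eqref{eq:land}, and hence all the proofs above. Let $\zeta$ be the first $t$ with $D_t>d^*$ and $t\ge(1+N_t)\tau_f$. Always $\zeta\ge\tau_f$. On $B_n\cap\{\zeta>n\}$ we have $D_n>d^*$, so $n<(1+N_n)\tau_f$ and
\[
\zeta\ge(2+N_n)\tau_f\ge n+1+\tau_f .
\]
By (A2), a fallback path starting within $r_1$ of $\G$ has $D_t>d^*$ for some $t\ge\tau_f$ with probability at most $\eps$. Thus Proposition~\ref{prop:alarm} applies with $q=\eps$, and~\eqref{eq:count} finishes the proof.
\end{proof}

\section{ENVIRONMENTS}\label{sec:env}

Both environments have $\mathbb S=\mathbb R$ and $\mathbb A=\{\mathsf f,\mathsf b\}$. The fallback always plays $\mathsf f$ and the base policy always plays $\mathsf b$. We take
\[
\hat v(s)=-|s|,\quad\nu=1,\quad\rho_t=\bar\rho_t=0,\quad\beta(r,t)=re^{-t},
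\]
with $d^\circ=1$ and $d^*=\frac12$. Assumptions (A0) and (A1) hold. To \emph{move to} an interval means to draw the next state uniformly from it, so all transitions have densities.

\subsection{Countdown Environment}

Let $\G=[-3,3]$, $I_0=[0,1]$, and $I_n=(2+\frac1{n+1},2+\frac1n]$ for $n\ge1$. Action $\mathsf f$ moves from $I_n$ to $I_{n-1}$ for $n\ge1$, and from all other states to $I_0$. Action $\mathsf b$ moves to $[4,5]$. Take $\bar p\equiv5$. Every fallback path lies in $\G$ from time $1$ on, so (A2) holds for every $\eps\in[0,1)$.

\subsection{Repeated-Risk Environment}

Let $\eps\in(0,1)$ and $\G=[-1,1]$. Action $\mathsf b$ moves to $[3,4]$. With probability $\eps$, action $\mathsf f$ moves from the state $2$ to $[3,4]$, and from a state in $[3,4]$ to $[9,10]$. In all remaining cases it moves to $\G$. Take $\bar p=4$ for $s<3$ and $\bar p=10$ for $s\ge3$, which is upper semicontinuous. With probability at least $1-\eps$, a fallback path enters $\G$ in one step and stays there, so (A2) holds.

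\section{NEGATIVE RESULTS}\label{sec:res}

\textit{No constants satisfy both (C2) and (C3).} In the countdown environment, suppose that $\tau(d^\circ)$ and $\tau_f(d^\circ,d^*)$ do. Choose an integer $n\ge\max\{1,\tau\tau_f\}$ and start at $s_0\in I_n$. The threshold $v_0^\dagger+\nu$ lies in $[-2,-1)$. For $t<n$ we have $S_t\in I_{n-t}$ and $\hat v(S_t)<-2$, so the fallback acts. At time $n$ we have $\hat v(S_n)\ge-1$, so the base policy acts and $D_{n+1}\ge1>d^*$. But (C3) with $t=0$ gives $T\le\tau\tau_f\le n$ almost surely. The event in (C2) therefore has probability zero, a contradiction for every $\eps\in[0,1)$.

\textit{The original overshoot constant fails for every $\eps\in(0,1)$.} The formula in~\cite{wrapper} is $\delta=\beta(r_1,0)$. In the repeated-risk environment $\mathbb V=[-2,2]$, so it gives $\delta=r_1=4$. Start at $s_0=2$. The fallback acts until the first visit to $\G$, and reaches $[9,10]$ before that visit with probability $\eps^2$. At the visit the critic test succeeds, and the base policy moves to $[3,4]$. There the fallback resumes and moves to $[9,10]$ with probability $\eps$. Since $\dG\ge8$ on $[9,10]$,
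\[
\PP[D_t\le4\text{ for all }t]\le(1-\eps^2)(1-\eps)<1-\eps .
\]

\begin{thebibliography}{9}

\bibitem{simplex}
D.~Seto, B.~Krogh, L.~Sha, and A.~Chutinan, ``The Simplex architecture for safe online control system upgrades,'' in \emph{Proc. American Control Conference}, 1998.

\bibitem{calf}
P.~Osinenko, G.~Yaremenko, R.~Zashchitin, A.~Bolychev, S.~Ibrahim, and D.~Dobriborsci, ``Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent,'' arXiv:2409.09869, 2024.

\bibitem{wrapper}
A.~Bolychev, G.~Malaniya, G.~Yaremenko, A.~Krasnaya, and P.~Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2505.12354, 2025.

\bibitem{envelope}
G.~Malaniya, A.~Bolychev, and P.~Osinenko, ``Critic monotone envelope for assisting reinforcement learning agents,'' arXiv:2405.18118, revised version, 2026.

\bibitem{journal}
G.~Malaniya, A.~Bolychev, and P.~Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2611.02888, 2026, accepted in \emph{IEEE Access}.

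\bibitem{kakade}
S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{ross}
S.~Ross, G.~J. Gordon, and J.~A. Bagnell, ``A reduction of imitation learning and structured prediction to no-regret online learning,'' in \emph{Proc. AISTATS}, 2011.

\bibitem{billingsley}
P.~Billingsley, \emph{Probability and Measure}, 3rd~ed. Wiley, 1995.

\end{thebibliography}

\end{document}
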